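# Receiver Operating Characteristic Analysis with a Conditionally Dependent Reference Standard: Identifiability Threshold and Minimax Exponent under a Box–Cox Density Ratio Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that correct receiver operating characteristic (ROC) analysis for an imperfect reference standard usually assume that the reference is independent of the biomarker given the true disease status. We determine how far this assumption can be relaxed under the Box–Cox density ratio model, for a random sample with one biomarker and a disease risk that increases through one half. The error rates of the reference are unknown functions of the log biomarker. We require them to be bounded and analytic in a strip of half-width $w$, and to satisfy a nondegeneracy condition. The model determines an explicit threshold $y$, which is larger when the transformation parameter is unknown. The ROC curve is identifiable if $w>y$, and in general it is not if $w<y$. Above the threshold, over compact parameter sets and biomarker densities with a positive lower envelope, the minimax rate for the area under the curve is $n^{-(1-y/w)/2+o(1)}$. One estimator attains this rate without knowing $w$. The analyticity condition holds when the reference applies an arbitrary rule to the disease status and a noisy copy of the log biomarker. For logistic noise we obtain the critical noise scale. For Gaussian noise of any positive variance the rate is $n^{-1/2+o(1)}$, although $n^{-1/2}$ is unattainable.

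## 1 Introduction

Let $T>0$ be a continuous biomarker, $X=\log T$, and $D\in\{0,1\}$ the true disease status. Write $F_d$ for the distribution function of $X$ given $D=d$. The ROC curve, the area under it (AUC) and Youden's index are

$$
\mathrm{ROC}(s)=1-F_1\{F_0^{-1}(1-s)\},\qquad \mathrm{AUC}=\int F_0\,dF_1,\qquad J=\sup_x\{F_0(x)-F_1(x)\}.
$$

Many studies cannot observe $D$ and record the result $R\in\{0,1\}$ of a fallible reference test in its place.

Sun et al. (2024) recover $F_0$ and $F_1$ from such data under two assumptions: (A1) $T\perp R\mid D$, and (A2) the predictive values of $R$ are known. When $F_0$ and $F_1$ are unrestricted, neither assumption can be dropped. Sun et al. (2025) develop a spline likelihood method under the same assumptions. Chang et al. (2026) also retain both, and introduce the Box–Cox density ratio model (BC-DRM)

$$
dF_1/dF_0=\exp\{\alpha+\beta B(T;\kappa)\},\qquad B(t;\kappa)=(t^\kappa-1)/\kappa,\quad B(t;0)=\log t, \tag{1}
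$$

in which $F_0$ is unspecified. They obtain root-$n$ inference for the ROC curve.

Assumption A1 is often doubtful. A patient with an extreme biomarker value may have advanced disease, which the reference detects more easily. Ignoring such dependence biases estimates of accuracy (Vacek, 1985). Parametric models for it exist (Qu et al., 1996), but conclusions can depend heavily on the model chosen (Albert and Dodd, 2004).

Other identification results for misclassified outcomes restrict the dependence in different ways. Hausman et al. (1998), Duan et al. (2021) and Zhang et al. (2026) allow unknown error rates that do not vary with the covariates. Liu et al. (2025) allow parametric dependence when one group is labelled without error. Lewbel (2000) allows dependence of unknown form, but needs a covariate that affects the outcome and not the error rates. With one biomarker there is no such covariate. To our knowledge, no earlier result identifies the ROC curve when both error rates are nonparametric functions of the only biomarker.

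We show that model (1) does so under a smoothness condition, with neither A1 nor A2. Put $p(x)=\Pr(D=1\mid X=x)$ and $q_d(x)=\Pr(R=1\mid D=d,X=x)$. The data reveal the law of $X$ and the function

$$
m(x)=\Pr(R=1\mid X=x)=q_0(x)+\Delta(x)p(x),\qquad \Delta=q_1-q_0. \tag{2}
$$

This is one equation in three unknown functions. Under (1), however, $p$ has poles in the complex plane, and their positions determine $p$. If $q_0$ and $q_1$ are smoother than $p$, then $m$ inherits these poles.

Poles of sigmoidal functions were used by Fefferman (1994) to identify neural networks. Separating two components by their smoothness is familiar in deconvolution (Butucea and Matias, 2005). The loss of a power under analytic continuation is classical; see Demanet and Townsend (2019) and Trefethen (2020). We combine these ideas to obtain the following results, under the assumptions stated in Section 2.

1. We find the smoothness threshold for identifiability. It is the height of the first pole of $p$ when $\kappa$ is known, and of the second pole when $\kappa$ is unknown.
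2. We construct an estimator of the ROC curve that converges polynomially above the threshold and adapts to the unknown smoothness.
3. We prove that its exponent is minimax optimal for the AUC.
4. We obtain the corresponding exponents when the reference applies an arbitrary rule to $D$ and a copy of $X$ corrupted by logistic or Gaussian noise.

Section 2 treats identifiability and estimation, Section 3 gives the rates, and Section 4 discusses limitations. All proofs are in the Supplementary Material that follows.

## 2 Problem setup and estimation

### 2.1 Problem setup and identifiability

We observe $n$ independent copies of $(X,R)$, where $X$ has distribution $H$ with density $f$. Let $\lambda=\Pr(D=1)\in(0,1)$ and $\Lambda(u)=e^u/(1+e^u)$.

**B1.** Model (1) holds with $\beta>0$, and $p(c)=1/2$ for some $c\in\mathbb R$.

The point $c$ always exists if $\kappa=0$, or if $\kappa>0$ and $\lambda\le 1/2$. Put $b=\beta e^{\kappa c}$ and $\theta=(c,b,\kappa)$. Bayes' formula gives

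$$
p=p_\theta=\Lambda(h_\theta),\qquad h_\theta(x)=b\,\frac{e^{\kappa(x-c)}-1}{\kappa},
$$

with the usual limit at $\kappa=0$. Conversely, any pair $(\theta,H)$ defines a model satisfying B1 through

$$
\lambda=\int p_\theta\,dH,\qquad dF_1=\lambda^{-1}p_\theta\,dH,\qquad dF_0=(1-\lambda)^{-1}(1-p_\theta)\,dH. \tag{3}
$$

The function $h_\theta$ is entire. The poles of $p_\theta$ form the set $Z_\theta=\{z:1+e^{h_\theta(z)}=0\}$, which is symmetric about the real axis. In order of height, the lowest poles in the upper half-plane are

$$
z_j=c+\frac1\kappa\log\Big\{1+\frac{(2j-1)\pi i\kappa}{b}\Big\},\qquad
y_j=\operatorname{Im}z_j=\frac1\kappa\arctan\frac{(2j-1)\pi\kappa}{b},\qquad j=1,2,\ldots \tag{4}
$$

Here $\log$ is the principal branch. The heights increase strictly and satisfy $|\kappa|y_j<\pi/2$, while other branches give heights above $3\pi/(2|\kappa|)$. At $\kappa=0$ we have $y_j=(2j-1)\pi/b$.

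Set $\nu=1$ if $\kappa$ is known and $\nu=2$ if it is unknown. Let $S_w=\{z:|\operatorname{Im}z|<w\}$. We replace A1 and A2 by two conditions.

**B2.** The functions $q_0$ and $q_1$ extend to bounded analytic functions on $S_w$.

**B3.** $\Delta(z_j)\ne0$ for each $j\le\nu$ with $y_j<w$.

Some condition like B3 is necessary, since $q_0=q_1$ would make $R$ uninformative about $D$ given $X$. Under A1, the functions $q_d$ are constant, and B2 and B3 hold for every $w$ provided that $q_0\neq q_1$.

Condition B2 has a direct statistical meaning. Suppose that the reference responds to the biomarker only through a noisy copy:

$$
\Pr(R=1\mid D=d,X,\epsilon)=r_d(X+a\epsilon),\qquad \epsilon\perp(D,X). \tag{5}
$$

Here $a>0$, and $r_0,r_1:\mathbb R\to[0,1]$ are arbitrary measurable functions.

**Proposition 1.**

(i) *If (5) holds with standard normal $\epsilon$, then B2 holds for every $w$, with $|q_d|\le\exp\{w^2/(2a^2)\}$ on $S_w$.*

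(ii) *If (5) holds with standard logistic $\epsilon$, then B2 holds for every $w<\pi a$, with $|q_d|\le\sec^2\{w/(2a)\}$ on $S_w$. If also $r_1\ge r_0$, with strict inequality on a set of positive measure, then $\Delta(z)\neq0$ for $|\operatorname{Im}z|\le\pi a/2$.*

(iii) *Conversely, let $q$ be bounded and analytic on $S_{\pi a}$ and real on $\mathbb R$. Then $q(x)=E\,r(x+a\epsilon)$ for standard logistic $\epsilon$, where $r(x)=(2\pi a)^{-1}\int_{-\pi a}^{\pi a}q(x+iv)\,dv$.*

These are classical facts about convolution transforms (cf. Hirschman and Widder, 1955), and we include short proofs. Our first main result locates the threshold.

**Theorem 1.** *Fix $w>0$ and a model satisfying B1–B3 with parameter $\theta$.*

(i) *Suppose that $y_\nu(\theta)<w$. Every model satisfying B1–B3 with the same law of $(X,R)$ has the same $\theta$, $\lambda$, $F_0$ and $F_1$, and hence the same ROC curve.*

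(ii) *Suppose that $y_\nu(\theta)>w$, and that $q_0$ and $q_1$ are bounded away from $0$ and $1$ on $\mathbb R$. There are models satisfying B1–B3 that have the same law of $(X,R)$ and parameters different from, but arbitrarily close to, $\theta$. For an $L_1$-dense set of densities $f$, they can be chosen to have a different AUC.*

One consequence needs no assumption about complex zeros.

**Corollary 1.** *Consider all models satisfying B1 and (5) with logistic noise of scale $a$, in which $r_1\ge r_0$ with strict inequality on a set of positive measure. Within this family, the ROC curve is identifiable whenever $y_\nu(\theta)\le\pi a/2$.*

The accuracy of the reference itself need not be identifiable. Suppose that $\kappa=0$ and that the $q_d$ are bounded away from $0$ and $1$. For small $\delta>0$, the pair $(q_0+\delta e^{h_\theta(x)-x^2},\,q_1-\delta e^{-x^2})$ satisfies B2 and B3 and gives the same $m$. It has a smaller sensitivity $\int q_1\,dF_1$.

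### 2.2 Estimation of the model parameters

Fix a compact set $\Theta\subset\mathbb R\times(0,\infty)\times\mathbb R$, on which $\kappa$ is constant if $\nu=1$. Fix also a positive continuous probability density $\varphi$, which will serve as a lower envelope for $f$. For example, the log-scale densities of the lognormal, gamma and Weibull distributions all dominate a multiple of $\exp(-e^{x^2})$.

Let $\mathcal Q(w,M)$ be the set of triples $(\theta,q_0,q_1)$ such that

- $\theta\in\Theta$;
- each $q_d$ is analytic on $S_w$, is bounded there by $M$, and maps $\mathbb R$ into $[0,1]$;
- $|\Delta(z_j)|\ge1/M$ for each $j\le\nu$ with $y_j<w$.

This set grows as $w$ decreases or $M$ increases. Put $\ell=\lceil\log n\rceil$ and $\|g\|_n^2=\int_{-\ell}^{\ell}g^2\varphi\,dx$. The estimator selects the smoothest error rates that fit the data.

1. Divide $[-\ell,\ell]$ into intervals of length $1/\ell$. On each interval, regress $R$ on $X$ by least squares with a polynomial of degree $\ell$. Truncate the fit to $[0,1]$ and call it $\check m$.
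2. Find the largest $v\in\{1/\ell,2/\ell,\ldots,\ell\}$ for which some member of $\mathcal Q(v,\ell)$ has a regression function (2) satisfying $\|m-\check m\|_n<\ell^3/\sqrt n$.
3. Let $\hat\theta$ be the parameter of such a member. If there is none, take a fixed point of $\Theta$.

The choice in step 3 is measurable if we take the first suitable member of a fixed countable subset that is dense for $\|\cdot\|_n$.

### 2.3 Estimation of the ROC curve and summary measures

With $\hat p_i=p_{\hat\theta}(X_i)$, the sample version of (3) is

$$
\hat F_1(x)=\frac{\sum_i\hat p_iI(X_i\le x)}{\sum_i\hat p_i},\qquad
\hat F_0(x)=\frac{\sum_i(1-\hat p_i)I(X_i\le x)}{\sum_i(1-\hat p_i)}.
$$

Substitution in the definitions gives $\widehat{\mathrm{ROC}}(s)$, $\widehat{\mathrm{AUC}}$ and $\hat J$.

Chang et al. (2026) sample separately from the groups $R=0$ and $R=1$, with sizes $n_0$ and $n_1$. If $\Pr(R=1)$ is known, that design yields a random sample of size $\min(n_0,n_1)$: generate the labels independently, and pair each with an unused observation from its group. Theorem 1(i) and Theorem 2 below then apply.

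## 3 Asymptotic properties

### 3.1 Rate of convergence

For $0<y<w$, let $\mathcal P(y,w,M)$ consist of the models with $(\theta,q_0,q_1)\in\mathcal Q(w,M)$, $y_\nu(\theta)\le y$ and $f\ge\varphi/M$. Define

$$
\gamma=\frac12\Big(1-\frac yw\Big).
$$

**Theorem 2.** *Let $0<y<w$, $M\ge1$, $s\in(0,1)$ and $\varepsilon>0$. With probability tending to one uniformly over $\mathcal P(y,w,M)$, each of*

$$
|\hat\theta-\theta|,\quad \|\hat F_0-F_0\|_\infty,\quad \|\hat F_1-F_1\|_\infty,\quad |\widehat{\mathrm{ROC}}(s)-\mathrm{ROC}(s)|,\quad |\widehat{\mathrm{AUC}}-\mathrm{AUC}|,\quad |\hat J-J|
$$

*is at most $n^{-\gamma+\varepsilon}$.*

The estimator depends on $\Theta$ and $\varphi$, but not on $y$, $w$ or $M$.

### 3.2 Optimality

In the lower bounds, interior points of $\Theta$ are understood relative to the plane of constant $\kappa$ when $\nu=1$.

**Theorem 3.** *Let $0<y<w$ and $M\ge3$, and suppose that $\Theta$ has an interior point with $y_\nu(\theta)=y$. For every $\varepsilon>0$,*

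$$
\liminf_{n\to\infty}\ \inf_{\hat A}\ \sup_{\mathcal P(y,w,M)}\Pr\big(|\hat A-\mathrm{AUC}|\ge n^{-\gamma-\varepsilon}\big)\ge\frac12,
$$

*where the infimum is over all estimators.*

When the AUC bounds of Theorems 2 and 3 both hold for a class, we call $\gamma$ its *minimax exponent*. The proof of Theorem 3 compares a model satisfying A1 with a nearby model that violates it, and uses the same $f$ for both. Knowing the marginal law of the biomarker therefore does not improve the exponent.

### 3.3 References based on a noisy copy of the biomarker

For either noise distribution, let $\mathcal N(y,a,M)$ consist of the models satisfying B1 and (5) with $\theta\in\Theta$, $y_\nu(\theta)\le y$, $f\ge\varphi/M$, and $|\Delta(z_j)|\ge1/M$ for $j\le\nu$. For logistic noise we define this class only when $y<\pi a$.

**Theorem 4.** *Let $M\ge3$, and suppose that $\Theta$ has an interior point with $y_\nu(\theta)=y$.*

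(i) *Let the noise be logistic. If $y<\pi a$, the minimax exponent of $\mathcal N(y,a,M)$ is $\frac12\{1-y/(\pi a)\}$. If $y>\pi a$, there are two models satisfying B1 and (5), one with parameter $\theta$, that have the same law of $(X,R)$ and different AUCs.*

(ii) *Let the noise be Gaussian. For every $a>0$, the minimax exponent of $\mathcal N(y,a,M)$ is $1/2$. However, for every $0<K<y/a$, the lower bound of Theorem 3 holds over this class with $n^{-\gamma-\varepsilon}$ replaced by $n^{-1/2}\exp(K\sqrt{\log n})$.*

*The estimator of Section 2 attains both exponents.*

As an illustration, take logistic noise and $\kappa=0$. The exponent at $\theta$ is

$$
\frac12\Big(1-\frac1{ab}\Big)\ \text{ if }\kappa\text{ is known},\qquad
\frac12\Big(1-\frac3{ab}\Big)\ \text{ if }\kappa\text{ is unknown},
$$

whenever the expression is positive. Having to learn the transformation triples the critical noise scale. Under A1 and A2, by contrast, it leaves the root-$n$ rate intact (Chang et al., 2026).

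The cost is smaller away from $\kappa=0$. Consider the lognormal, Weibull and gamma scenarios of Chang et al. with $J=0.5$, and take $\lambda=1/2$. The critical scales $y_\nu/\pi$ are $0.74$, $0.72$ and $0.36$ when $\kappa$ is known. They are $2.22$, $0.90$ and $0.45$ when it is unknown.

## 4 Discussion

Under the BC-DRM, conditional independence and known reference accuracy can both be replaced by smoothness and nondegeneracy of the error rates. The ratio of a pole height to the width of the strip determines both identifiability and the best exponent.

The results have limits. They use the exact form of the density ratio, and convergence is slow near the threshold. We have not treated the boundary case $w=y_\nu$, or risks that never reach one half, and we have not determined the $n^{o(1)}$ factors. The estimator involves an infinite-dimensional search. It establishes what is statistically possible, and we make no claim about its computational cost or finite-sample accuracy. Practical algorithms and an extension to several biomarkers remain open.

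## Supplementary Material

Throughout, $C$ denotes a constant that may change between occurrences. Tildes refer to a second model.

### S1 Preliminary lemmas

**Lemma 1.**

(a) *The map $\theta\mapsto(z_1,\ldots,z_\nu)$ is injective. On compact sets, $|\theta-\tilde\theta|\le C\sum_{j\le\nu}|z_j-\tilde z_j|$.*

(b) *Fix $\theta_0$, and let $V$ be a compact subset of $\{v:|v|<y_2(\theta_0),\ |v|\ne y_1(\theta_0)\}$. Then $|p_\theta(z)|+|\nabla_\theta p_\theta(z)|\le C$ for all $\theta$ near $\theta_0$ and all $z$ with $\operatorname{Im}z\in V$.*

(c) *If $0<v_0<y_2(\theta)$, then $p_\theta(x+iv)$ has finite limits as $x\to\pm\infty$, uniformly in $|v|\le v_0$.*

*Proof.* (a) It suffices to show that the map is an injective immersion. For $\nu=1$, the difference $z_1-c$ depends only on $b$, and $\partial y_1/\partial b<0$.

For $\nu=2$, put $u=\pi\kappa/b$. By (4),

$$
z_j=c+\frac{\pi i}{b}\int_0^{2j-1}\frac{dt}{1+iut},\qquad y_1=\frac\pi b\,\frac{\arctan u}{u}.
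$$

Thus $(\operatorname{Re}z_1,y_1,u)$ is a smooth global coordinate system. Moreover, $z_2-z_1=(\pi i/b)\psi(u)$, where $\psi(u)=\int_1^3(1+iut)^{-1}dt$. It remains to show that $\arg\psi$ has a negative derivative.

For $u>0$, we have $\arg\psi\in(-\arctan3u,-\arctan u)$ and

$$
(u\psi)'=\frac{2}{(1+iu)(1+3iu)}.
$$

The argument of $(u\psi)'/(u\psi)$ therefore also lies in $(-\arctan3u,-\arctan u)$. Its imaginary part, which is $(\arg\psi)'$, is negative. Finally, $\arg\psi$ is odd and has derivative $-2$ at zero.

(b) For real $x$, put $\omega=h_\theta(x)$. Then

$$
\partial_ch_\theta=-(b+\kappa\omega),\qquad \partial_bh_\theta=\omega/b,\qquad 0\le\partial_\kappa h_\theta\le\omega^2/b.
$$

The last bound is the inequality $0\le te^t-e^t+1\le(e^t-1)^2$ at $t=\kappa(x-c)$. We also have

$$
h_\theta(x+iv)=e^{i\kappa v}\omega+b\,(e^{i\kappa v}-1)/\kappa. \tag{6}
$$

Hence $|\nabla_\theta h_\theta(x+iv)|\le C(1+\omega^2)$.

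For $\theta$ near $\theta_0$ and $v\in V$, the quantity $|\kappa v|$ stays below a constant smaller than $\pi/2$. When $|\omega|$ is large, (6) gives $|\operatorname{Re}h_\theta|\ge|\omega|/C$. Then $p_\theta$ is bounded and $|p_\theta(1-p_\theta)|\le Ce^{-|\omega|/C}$, which proves the claim in this range.

For the remaining range, consider the compact set of $(\omega,v,\theta)$ with $|\omega|\le C$ and $b+\kappa\omega\ge0$. The right side of (6) is never an odd multiple of $\pi i$ on this set. Indeed, if $b+\kappa\omega>0$, it is a value of $h_\theta$ at height $v$, where there is no pole. If $b+\kappa\omega=0$, it is real. So $|1+e^{h_\theta}|$ is bounded below, and the claim follows.

(c) At each end of the real line, either $|\omega|\to\infty$ or $\omega\to-b/\kappa$. Apply (6). ∎

The next lemma moves the $\nu$th pole while cancelling the effect on any lower pole.

**Lemma 2.** *For each $\theta$, there is a smooth curve $\theta_\delta$, $\delta\ge0$, starting at $\theta$ with nonzero velocity and satisfying $y_\nu(\theta_\delta)\le y_\nu(\theta)$. There are also entire functions $\chi_\delta$, real on $\mathbb R$, with $|\chi_\delta(z)-1|\le C\delta e^{|\operatorname{Im}z|}$. For every $0<v<y_\nu(\theta)$ and all small $\delta$, the function*

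$$
G_\delta=\chi_\delta\,p_{\theta_\delta}-p_\theta
$$

*is analytic on the closure of $S_v$ and satisfies $|G_\delta|\le C\delta$ there. If $\nu=2$, then $z_1(\theta_\delta)=z_1(\theta)$.*

*Proof.* For $\nu=1$, take $\theta_\delta=(c,b+\delta,\kappa)$ and $\chi_\delta=1$, and apply Lemma 1(b).

For $\nu=2$, use the coordinates $(\operatorname{Re}z_1,y_1,u)$. Hold $z_1$ fixed and move $u$ away from zero at unit speed. The height $y_2=y_1\arctan(3u)/\arctan u$ then decreases, because the elasticity $u/\{(1+u^2)\arctan u\}$ of the arctangent decreases in $|u|$.

Put $\rho_\delta=h'_{\theta_\delta}(z_1)/h'_\theta(z_1)=1+O(\delta)$ and

$$
\chi_\delta(z)=\operatorname{Re}\rho_\delta+\operatorname{Im}\rho_\delta\,\frac{\sin(z-\operatorname{Re}z_1)}{\sinh y_1}.
$$

Then $\chi_\delta(z_1)=\rho_\delta$. The pole of $p_\theta$ at $z_1$ is simple, with residue $1/h_\theta'(z_1)$. The poles in $G_\delta$ therefore cancel at $z_1$, and by symmetry at $\bar z_1$.

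We may assume that $y_1<v<y_2$. For small $\delta$, the function $G_\delta$ has no other pole in the closed strip, and it is bounded there by Lemma 1(c). On the boundary, $|G_\delta|\le C\delta$ by Lemma 1(b). The Phragmén–Lindelöf principle extends this bound to the strip. ∎

**Lemma 3.** *Along the curve of Lemma 2, with $f$ fixed, the derivative of the AUC at $\delta=0$ is nonzero for an $L_1$-dense set of densities $f$. This set contains a density with $f\ge\varphi/2$.*

*Proof.* By (3),

$$
2\,\mathrm{AUC}-1=\frac{\iint_{x<x'}\{p(x')-p(x)\}\,dH(x)\,dH(x')}{\lambda(1-\lambda)}.
$$

Let $A(H)$ be the derivative of the right side at $\delta=0$, defined for any probability measure $H$. Let $\dot p$ be the derivative of $p_{\theta_\delta}$ at $\delta=0$. It is bounded and continuous by Lemma 1(b), so $A$ is weakly continuous.

The functions $\partial_ch_\theta$, $\partial_bh_\theta$ and $\partial_\kappa h_\theta$ vanish at $x=c$ to orders exactly $0$, $1$ and $2$. Hence $\dot p\not\equiv0$. Also, $\dot p$ is real analytic and tends to zero at an end of the line where $|h_\theta|\to\infty$. There is therefore an $x'>c$ with $\dot p(x')\ne\dot p(c)$.

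If $H$ has mass $1-t$ at $c$ and mass $t$ at $x'$, then $\lambda=1/2+O(t)$ and

$$
A(H)=4t\{\dot p(x')-\dot p(c)\}+O(t^2).
$$

This is nonzero for small $t>0$. Smoothing the two atoms gives a density $f_*$ at which $A\ne0$.

Now take any density $f$. Along the segment $(1-t)f+tf_*$, the quantity $\lambda^2(1-\lambda)^2A$ is a polynomial in $t$ that is nonzero at $t=1$. It has only finitely many zeros. This proves density, and the choice $f=\varphi$ with a suitable $t<1/2$ proves the last claim. ∎

### S2 Proofs of Proposition 1, Theorem 1 and Corollary 1

*Proof of Proposition 1.* Let $k$ be the noise density. Then $q_d(z)=a^{-1}\int r_d(u)\,k\{(u-z)/a\}\,du$.

For the normal density, $|k(x+iv)|=k(x)e^{v^2/2}$, which gives (i).

For the logistic density, $k(z)=1/\{2(1+\cosh z)\}$. For $|v|<\pi$,

$$
|1+\cosh(x+iv)|=\cosh x+\cos v\ge(1+\cosh x)\cos^2(v/2).
$$

This gives the bound in (ii). If $|v|\le\pi/2$, then $\operatorname{Re}\{1+\cosh(x+iv)\}>0$, so $\operatorname{Re}k(x+iv)>0$. Under the ordering of $r_0$ and $r_1$, it follows that $\operatorname{Re}\Delta(z)>0$ for $|\operatorname{Im}z|\le\pi a/2$.

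For (iii), let $0<v<\pi a$ and $r^{(v)}(x)=(2v)^{-1}\int_{-v}^vq(x+it)\,dt$. Shifting the contour and then integrating over $t$ gives

$$
E\,r^{(v)}(x+a\epsilon)=\int q(x+u)\,\frac{1}{2v}\,\frac{\sin(v/a)}{\cosh(u/a)+\cos(v/a)}\,du .
$$

The kernel is positive, and taking $q=1$ shows that it integrates to one. It concentrates at zero as $v\uparrow\pi a$. The right side thus tends to $q(x)$, and the left side tends to $E\,r(x+a\epsilon)$ by bounded convergence. ∎

*Proof of Theorem 1.* (i) The two models have the same $H$, and $m=\tilde m$ almost surely under $H$. By the identity theorem, $m$ and $\tilde m$ are the same meromorphic function on $S_w$. By (2), its poles lie in $Z_\theta\cap Z_{\tilde\theta}$.

Condition B3 makes $z_1,\ldots,z_\nu$ poles of $m$. They therefore belong to $Z_{\tilde\theta}$, and so $\tilde y_j\le y_j<w$ for $j\le\nu$. Condition B3 for the second model now makes $\tilde z_1,\ldots,\tilde z_\nu$ poles of $m$, and so $y_j\le\tilde y_j$.

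Each of these heights carries only one point of $Z_\theta$. Hence $z_j=\tilde z_j$ for $j\le\nu$. Lemma 1(a) gives $\theta=\tilde\theta$, and (3) gives the rest.

(ii) Apply Lemma 2 with $v=w$. Keep $H$ fixed and set

$$
\tilde\theta=\theta_\delta,\qquad \tilde q_0=q_0-\Delta G_\delta,\qquad \tilde q_1=\tilde q_0+\Delta\chi_\delta. \tag{7}
$$

Then $\tilde m=q_0-\Delta G_\delta+\Delta\chi_\delta p_{\theta_\delta}=m$.

Each $\tilde q_d$ is analytic on $S_w$, real on $\mathbb R$, and within $C\delta$ of $q_d$. For small $\delta$ it therefore maps $\mathbb R$ into $[0,1]$, and B2 holds. Also $y_\nu(\theta_\delta)>w$ for small $\delta$, so B3 can concern only $z_1$, and only when $\nu=2$. That pole has not moved, and $\chi_\delta(z_1)\neq0$, so B3 holds. Lemma 3 gives the claim about the AUC. ∎

*Proof of Corollary 1.* Take $w\in(\pi a/2,\pi a)$. The proof of Theorem 1(i) uses B3 only at points of height at most $y_\nu(\theta)\le\pi a/2$. By Proposition 1(ii), neither $\Delta$ nor $\tilde\Delta$ vanishes at such points. ∎

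### S3 Proof of Theorem 2

The main step is a quantitative form of Theorem 1(i).

**Lemma 4.** *Let $0<y<w$ and $0<\varepsilon<1-y/w$. There are constants $L$ and $C$, depending only on $(\Theta,y,w,\varepsilon)$, with the following property. For every $M\ge1$ and any two members of $\mathcal Q(w,M)$, the first of which has $y_\nu(\theta)\le y$,*

$$
|\theta-\tilde\theta|\le CM^2\,\|m-\tilde m\|_{L_2[-L,L]}^{\,1-y/w-\varepsilon}.
$$

*Proof.* Choose $\rho>0$ so small that $v=w-\rho$ satisfies

$$
v>y+\rho,\qquad (y+\rho+\rho w^2)/v\le y/w+\varepsilon.
$$

The set $\mathcal K=\{z_j(\vartheta):\vartheta\in\Theta,\ j\le\nu\}$ is a compact subset of the open upper half-plane. Put

$$
L=\max_{z\in\mathcal K}|\operatorname{Re}z|+1+\sqrt{v/\rho},\qquad d=\|m-\tilde m\|_{L_2[-L,L]}.
$$

The case $d=0$ follows from the proof of Theorem 1(i), and the case $d\ge1$ follows from compactness of $\Theta$. Assume that $0<d<1$.

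*Step 1: analytic continuation.* Write $h=h_\theta$ and $\tilde h=h_{\tilde\theta}$. The function

$$
\Psi=(1+e^h)(1+e^{\tilde h})(m-\tilde m)=(1+e^{\tilde h})(q_0+q_1e^h)-(1+e^h)(\tilde q_0+\tilde q_1e^{\tilde h})
$$

is analytic on $S_w$. Let $\Gamma$ be the boundary of the rectangle with vertices $\pm L$ and $\pm L+iv$. We have $|\Psi|\le CM$ on $\Gamma$, and $|\Psi|\le C|m-\tilde m|$ on its bottom edge.

Let $z\in\mathcal K$ have height at most $y+\rho$. Its distance from $\Gamma$ is bounded below. For $N>0$, Cauchy's formula gives

$$
\Psi(z)=\frac1{2\pi i}\oint_\Gamma\Psi(\zeta)\exp\{iN(\zeta-z)-\rho N(\zeta-z)^2\}\,\frac{d\zeta}{\zeta-z}.
$$

Put $y'=y+\rho+\rho w^2$. On the bottom edge, the exponential has modulus at most $e^{Ny'}$. On the top edge its modulus is at most $e^{N(y'-v)}$. The same bound holds on the vertical edges, because $\rho\{\operatorname{Re}(\zeta-z)\}^2\ge v$ there. Taking $N=v^{-1}\log(1/d)$, we obtain

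$$
|\Psi(z)|\le Ce^{Ny'}(d+Me^{-Nv})\le CM\,d^{\,1-y/w-\varepsilon}. \tag{8}
$$

*Step 2: locating the poles.* Put $\delta=M^2d^{1-y/w-\varepsilon}$. We may assume that $\delta$ is below any fixed small constant, since otherwise the claim follows from compactness of $\Theta$.

At $z_j$ we have $e^h=-1$, so

$$
\Psi(z_j)=-\{1+e^{\tilde h(z_j)}\}\Delta(z_j).
$$

By (8), $|1+e^{\tilde h(z_j)}|\le C\delta$ for $j\le\nu$. Near $\mathcal K$, the first derivative of $1+e^{\tilde h}$ is bounded away from zero and the second derivative is bounded, uniformly over $\Theta$. By Rouché's theorem, each $z_j$ is within $C\delta$ of a point of $Z_{\tilde\theta}$.

*Step 3: matching the poles.* On $\Theta$, the three gaps $y_1$, $y_2-y_1$ and $y_3-y_2$ are bounded away from zero. The points found in Step 2 are therefore distinct and lie in the upper half-plane. Hence $\tilde y_j\le y_j+C\delta\le y+\rho$ for $j\le\nu$.

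We can now apply (8) at $\tilde z_j$ and repeat Step 2 with the two models interchanged. This gives $y_j\le\tilde y_j+C\delta$. The point of $Z_{\tilde\theta}$ near $z_j$ thus has height within $C\delta$ of $\tilde y_j$, and the gap bounds force it to be $\tilde z_j$. So $|z_j-\tilde z_j|\le C\delta$ for $j\le\nu$, and Lemma 1(a) completes the proof. ∎

*Proof of Theorem 2.* We use Theorem 11.3 of Györfi et al. (2002), in the following form. Suppose that the response lies in $[0,1]$, and that least squares is performed over a linear space $\mathcal F$ of dimension $k$ and then truncated to $[0,1]$. For every design distribution $H$,

$$
E\int(\check m-m)^2dH\le C\,\frac{k(1+\log n)}{n}+8\inf_{g\in\mathcal F}\int(g-m)^2dH.
$$

Apply this to the response $R\,I(|X|\le\ell)$, with $k=2\ell^2(\ell+1)$.

By Lemma 1(b) and compactness, the functions $m$ in $\mathcal P(y,w,M)$ are analytic and uniformly bounded in a strip of fixed width. Their Taylor polynomials of degree $\ell$ on intervals of length $1/\ell$ have error at most $C(C/\ell)^\ell=O(1/n)$. Since $f\ge\varphi/M$, we obtain $E\|\check m-m\|_n^2\le C\ell^4/n$. By Markov's inequality, the event

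$$
\|\check m-m\|_n<\ell^3/\sqrt n
$$

has probability at least $1-C/\ell^2$, uniformly over the class.

Fix $w'\in(y,w)$. For large $n$, we have $\ell\ge M$ and the grid in step 2 meets $[w',w]$. On the above event, the selected width is therefore at least $w'$. Both the true and the selected triples then belong to $\mathcal Q(w',\ell)$, and their regression functions are within $2\ell^3/\sqrt n$ in $\|\cdot\|_n$.

The density $\varphi$ is bounded below on each fixed interval $[-L,L]$. For every small $\varepsilon'>0$, Lemma 4 gives

$$
|\hat\theta-\theta|\le C\ell^2\,(\ell^3/\sqrt n)^{1-y/w'-\varepsilon'}.
$$

Taking $w'$ close to $w$ and $\varepsilon'$ small yields $|\hat\theta-\theta|\le n^{-\gamma+\varepsilon/2}$ for large $n$.

Lemma 1(b), applied on the convex hull of $\Theta$, gives $\sup_x|p_{\hat\theta}(x)-p_\theta(x)|\le C|\hat\theta-\theta|$. Let $H_n$ be the empirical distribution of the $X_i$. Since $p_\theta$ is monotone, integration by parts gives

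$$
\sup_x\Big|\int_{-\infty}^xp_\theta\,d(H_n-H)\Big|\le2\|H_n-H\|_\infty,
$$

and the same holds for $1-p_\theta$. The right side is $O_p(n^{-1/2})$ uniformly in $H$. Also, $f\ge\varphi/M$ keeps $\lambda$ away from $0$ and $1$. Hence

$$
e_n:=\|\hat F_0-F_0\|_\infty+\|\hat F_1-F_1\|_\infty\le C|\hat\theta-\theta|+O_p(n^{-1/2}).
$$

The errors of $\widehat{\mathrm{AUC}}$ and $\hat J$ are at most $e_n$.

Finally, put $\hat x=\hat F_0^{-1}(1-s)$. Continuity of $F_0$ gives $|1-F_0(\hat x)-s|\le e_n$. The ROC curve is concave because the density ratio is increasing, so its slope on $[s/2,1]$ is at most $2/s$. When $e_n\le s/2$, the error of $\widehat{\mathrm{ROC}}(s)$ is therefore at most $(1+2/s)e_n$. ∎

### S4 Proof of Theorem 3

Let $\theta$ be an interior point of $\Theta$ with $y_\nu(\theta)=y$. Take $q_0=1/4$ and $q_1=3/4$, so that $\Delta=1/2$. Take the density $f\ge\varphi/2$ of Lemma 3. Fix $0<v<y$, and let $g=G_\delta/2$ as in Lemma 2. Then $|g|\le C\delta$ on the closure of $S_v$.

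We cannot use (7), because $g$ need not be analytic on $S_w$. We replace $g$ by an entire approximation. For $N\ge1$, define

$$
k_N(u)=\frac{\sin Nu}{\pi u}\Big(\frac{\sin u}{u}\Big)^2,\qquad g_N(z)=\int_{\mathbb R}g(x)\,k_N(x-z)\,dx.
$$

The function $g_N$ is entire and real on $\mathbb R$. We have

$$
|k_N(u)|\le CNe^{(N+2)|\operatorname{Im}u|}\big/\{1+(\operatorname{Re}u)^2\}.
$$

Shift the line of integration to the height in $[-v,v]$ closest to $\operatorname{Im}z$. This gives

$$
|g_N(z)|\le CN\delta\exp\{(N+2)(|\operatorname{Im}z|-v)_+\}. \tag{9}
$$

For real $x$, we may write

$$
g_N(x)=\int_{\operatorname{Im}u=v}g(x+u)\,\frac{e^{iNu}-e^{-iNu}}{2\pi iu}\Big(\frac{\sin u}{u}\Big)^2du .
$$

The term containing $e^{iNu}$ is $O(\delta e^{-Nv})$. In the other term, move the line to $\operatorname{Im}u=-v$. The residue at zero contributes $g(x)$, and the new integral is $O(\delta e^{-Nv})$. Therefore

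$$
\sup_{x\in\mathbb R}|g_N(x)-g(x)|\le C\delta e^{-Nv}. \tag{10}
$$

Define a second model with the same $f$ by

$$
\tilde\theta=\theta_\delta,\qquad\tilde q_0=\tfrac14-g_N,\qquad\tilde q_1=\tilde q_0+\tfrac12\chi_\delta. \tag{11}
$$

Then $\tilde m-m=g-g_N$. Choose

$$
N=\frac{\log n}{2w},\qquad\delta=\frac{n^{-(1-v/w)/2}}{\log^2n}.
$$

By (9), $\tilde q_d\to q_d$ uniformly on $S_w$. We also have $y_\nu(\theta_\delta)\le y$ and $\tilde\Delta(\tilde z_j)\to1/2$. Both models thus belong to $\mathcal P(y,w,M)$ for large $n$.

By (10), $\sup_x|\tilde m-m|=o(n^{-1/2})$. Since $1/4\le m\le3/4$, the Kullback–Leibler divergence between the two laws of $(X,R)$ is $o(1/n)$. The total variation distance between the laws of the samples therefore tends to zero.

By Lemma 3, the two AUCs differ by at least $\delta/C$. If $v$ is close enough to $y$, this exceeds $2n^{-\gamma-\varepsilon}$ for large $n$. For any estimator, the probabilities of an error of at least $n^{-\gamma-\varepsilon}$ under the two models then sum to at least $1-o(1)$. ∎

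### S5 Proof of Theorem 4

By Proposition 1, the class $\mathcal N(y,a,M)$ is contained in $\mathcal P(y,w,M')$ for a suitable $M'$. This holds for every $w\in(y,\pi a)$ under logistic noise, and for every $w>y$ under Gaussian noise. Theorem 2 gives the upper bounds on letting $w\uparrow\pi a$ and $w\to\infty$, respectively.

For the lower bounds, we must show that the two models being compared can be written in the form (5). The first has the constant rules $r_0=1/4$ and $r_1=3/4$.

(i) Take $w=\pi a$. Use (11) if $y<\pi a$. If $y>\pi a$, use (7) with $q_0=1/4$, $q_1=3/4$ and the density of Lemma 3. In both cases, $\tilde q_d$ is analytic on $S_{\pi a}$ and uniformly close there to the constant $q_d$. The real function $\tilde r_d$ supplied by Proposition 1(iii) is a vertical average of $\tilde q_d$, so it is equally close to $q_d$. It therefore takes values in $[0,1]$, as required.

(ii) Choose $v<y$ and $\rho<1$ with $\rho v/a>K$. Use (11) with

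$$
N=\frac{\rho\sqrt{\log n}}{a},\qquad \delta=\frac{n^{-1/2}e^{Nv}}{\log n}.
$$

Let $\epsilon$ and $\epsilon'$ be independent standard normal variables, and put $\tilde r_d(x)=E\,\tilde q_d(x+ia\epsilon')$. This is real by symmetry.

The function $\tilde q_d$ is entire of exponential type, and $\epsilon+i\epsilon'$ is rotationally invariant. The mean value property gives $E\,\tilde r_d(x+a\epsilon)=\tilde q_d(x)$. By (9) and the bound on $\chi_\delta$,

$$
\sup_x|\tilde r_d(x)-q_d|\le CN\delta\,e^{(N+2)^2a^2/2}=n^{-(1-\rho^2)/2+o(1)}\to0.
$$

The second model thus belongs to $\mathcal N(y,a,M)$ for large $n$. As before, (10) gives $\sup_x|\tilde m-m|=o(n^{-1/2})$. The two AUCs differ by at least $\delta/C$, which exceeds $2n^{-1/2}\exp(K\sqrt{\log n})$ for large $n$. The final argument of Section S4 completes the proof. ∎
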